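\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\allowdisplaybreaks
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\MISE}{\mathrm{MISE}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\begin{document}
\title{A Logarithmic Law for the Joint Component in High-Dimensional Kernel Density Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf ABSTRACT}\\
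The sparse variable-sharpening estimator multiplies a joint kernel estimate for some of the $d$ variables by marginal estimates for the rest. This study determines how large the joint part should be for a sample of size $N$, when the kernel is Gaussian and the coordinates form a stationary sequence. For dependent Gaussian coordinates with a regular spectral density and $N\ge d^3$, the size minimizing the mean integrated squared error is $\min\{d,(\log N+Jd)/\kappa\}+O(\sqrt d)$, with explicit $J$ and $\kappa$. Nishida's conjecture that the optimum increases with $N$ thus holds to first order in this model. For general densities it fails: the optimum can fall from at least $d-2$ to $2$. We also prove a variational formula for the Kullback--Leibler risk of the kernel estimator of any log-concave density, for dimensions of order $\log N$ and non-vanishing bandwidths. For long, dependent, $\beta$-mixing sequences that satisfy a Brascamp--Lieb inequality and mild regularity conditions, the best joint part has of order $\log N$ variables and lowers this risk by $(\gamma+o(1))\log N$. We identify $\gamma$, and also the sharp constant for arbitrary mixtures of $N$ product kernels.

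\section{Introduction}

Let $\bX_1,\ldots,\bX_N$ be independent observations from a density $f$ on $\mathbb R^d$, with $\bX_i=(X_{i1},\ldots,X_{id})^\top$, and let $\phi_{\bH}$ be the centered normal density with covariance $\bH$. The kernel density estimator (KDE)
\[
\widehat f_{\bH}(\bx)=\frac1N\sum_{i=1}^N\phi_{\bH}(\bx-\bX_i)
\]
loses accuracy quickly as $d$ grows. Nishida (2026) proposed to estimate jointly only the variables in an active set $S\subseteq\{1,\ldots,d\}$, and to treat those in the complement $\bar S$ one at a time. With the Gaussian kernel, this sparse variable-sharpening estimator (SVS) is
\begin{equation}\label{svs}
\widehat q_S(\bx)=\Biggl[\frac1N\sum_{i=1}^N\prod_{j\in S}\phi_{h_j^2}(x_j-X_{ij})\Biggr]\prod_{j\in\bar S}\Biggl[\frac1N\sum_{i=1}^N\phi_{h_j^2}(x_j-X_{ij})\Biggr].
\end{equation}
In that paper the joint bandwidths have the \emph{sharpened} form $h_j=h_S/\sqrt{\tau_j}$, where the $\tau_j$ are positive integers whose sum is a budget $b\le d$. In particular $|S|\le b$. We allow any $\bh\in(0,\infty)^d$ and call $(S,\bh)$ a \emph{configuration}.

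The method rests on a trade-off: a larger $S$ retains more dependence and is harder to estimate. Nishida expands the mean integrated squared error (MISE) for fixed $d$ and $S$ with vanishing bandwidths, and computes the best $|S|$ numerically for a ten-dimensional autoregression. The paper leaves open the optimal size $b(N)$ of the joint part and conjectures that it increases with $N$. Behind this question is a more basic one, namely how much dependence a kernel estimator can capture from $N$ observations.

Much of the literature on the curse of dimensionality concerns densities or targets that factorize into low-dimensional pieces. Lepski (2013) and Rebelles (2015) adapt to independent blocks in fixed dimension. Liu et al.\ (2011) and Gy\"orfi et al.\ (2021) use forests, and Vandermeulen et al.\ (2024) use general Markov graphs. These results do not say where to cut a dependence that extends over all the variables. Another line of work lets the dimension grow with $N$. Marton and Shields (1994) study blocks of length proportional to $\log N$ for finite-alphabet processes, and McDonald (2017) gives minimax bounds for densities. The closest work is that of Biroli and M\'ezard (2024), who study the full KDE with $\log N$ proportional to $d$ through the random energy model of Derrida (1981). For Gaussian data they compute the Kullback--Leibler (KL) risk, and find that at the best bandwidth a few observations dominate the estimate. They do not consider the choice of variables.

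In this study we solve the trade-off over all active sets. The first result concerns the MISE. Suppose that the coordinates form a dependent stationary Gaussian sequence with a regular spectral density (assumption A1 below), and that $N\ge d^3$. Then the optimal active set satisfies
\begin{equation}\label{law}
|S|=\min\Bigl\{d,\ \frac{\log N+Jd}{\kappa}\Bigr\}+O(\sqrt d),
\end{equation}
where $J$ and $\kappa$ are computed from the spectral density. The conjecture therefore holds to first order in this model. We also show that it is false for general densities, whether $b(N)$ is read as the number of active variables or as the smallest optimal budget.

As long as (\ref{law}) is below $d$, the optimal MISE is exponentially close, in relative terms, to the MISE of the zero function. We therefore also study the KL risk, which measures captured dependence directly. Our tool is a one-parameter variational formula that replaces the bias--variance expansion. It is a lower bound for the risk at every density with finite covariance and entropy. For log-concave densities it is exact to first order when the dimension is $O(\log N)$ and the bandwidth is not small relative to the covariance. This takes the Gaussian calculation of Biroli and M\'ezard to a nonparametric class, with a finite-sample error bound.

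For long stationary sequences satisfying the regularity and weak dependence conditions A2--A4, we then prove that
\begin{equation}\label{kllaw}
\text{optimal KL risk of SVS}=\text{optimal KL risk with }S=\emptyset\ -\ (\gamma+o(1))\log N ,
\end{equation}
with $\gamma>0$, and that the optimal $|S|$ has order $\log N$. The total dependence has order $d$, so SVS captures a fraction of order $(\log N)/d$ of it. No mixture of $N$ product kernels improves this order, however it is chosen, and we find the best constant for such mixtures.

Section~\ref{theory} states the results, and the Appendix proves them. Section~\ref{alg} shows how to compute the constants. Section~\ref{num} compares (\ref{law}) with Nishida's computations, and Section~\ref{disc} discusses consequences and limits.

\section{Theoretical results}\label{theory}

Configurations are non-random but may depend on $f$ and $N$, as in the oracle calibration of Nishida (2026). We write $R(f)=\int f^2$, $\Ent(f)=-\int f\log f$ and $\MISE=E\int(\widehat q_S-f)^2$. The marginal density of the variables in $S$ is $f_S$, and the first factor in (\ref{svs}) is $\widehat f_S$. The vectors $\bX=(X_1,\ldots,X_d)^\top$ and $\bX'$ have density $f$ and are independent of each other and of the sample. Expectation over $\bX'$ alone is denoted by $E'$. Logarithms are natural, and $\av{\cdot}$ is the average over $\omega\in[-\pi,\pi]$.

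The following assumptions concern a sequence $(X_j)_{j\in\mathbb Z}$ of which $\bX$ is a segment. Each theorem names the ones it uses.

\medskip
\noindent{\bf A1.} The sequence is stationary and Gaussian, with mean zero, variance one and autocorrelations $r_k=\av{\lambda(\omega)e^{ik\omega}}$. The spectral density $\lambda$ is not a.e.\ constant, $0<\lambda_-\le\lambda\le\lambda_+<\infty$, and $\sum_k|k|r_k^2<\infty$.

\noindent{\bf A2.} The sequence is strictly stationary, is not i.i.d., and has finite variance. Each finite-dimensional marginal has a bounded density. The entropy rate $\overline{\Ent}=\lim_n n^{-1}\Ent(f_{\{1,\ldots,n\}})$ is finite.

\noindent{\bf A3.} There is $\Lambda\in[1,\infty)$ such that, for all finite $S$ and all functions $g_j\ge0$,
\[
E\prod_{j\in S}g_j(X_j)\le\prod_{j\in S}\bigl(E\,g_j(X_j)^\Lambda\bigr)^{1/\Lambda}.
\]
We take $\Lambda$ to be the smallest such constant.

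\noindent{\bf A4.} The total variation distance $\beta(k)$ between the joint law of $((X_j)_{j\le0},(X_j)_{j\ge k})$ and the product of its two marginals tends to zero. With $k_N=\min\{k\ge1:\beta(k)\le N^{-2}\}$, the dimension satisfies $d/(k_N\log N)\to\infty$ as $N\to\infty$.

\medskip
Assumption A3 is an inequality of Brascamp--Lieb type. By H\"older's inequality it holds for $m$-dependent sequences with $\Lambda\le m+1$. Under A1 it holds with $\Lambda=\operatorname{ess\,sup}\lambda$ (Chen et al., 2015), and it is preserved by coordinatewise transformations. For geometrically $\beta$-mixing sequences, A4 holds as soon as $d/\log^2N\to\infty$.

\subsection*{The optimal size under the MISE}

Under A1, define
\[
\ell(s)=\av{\log(\lambda+s)},\qquad J=\tfrac12\{\log2-\ell(1)\},\qquad g(y)=\frac12\av{\log\frac{1+\lambda}{2\lambda+e^{-2y}}}.
\]
Jensen's inequality gives $J>0$. The equation $g(y)=yg'(y)$ has exactly one root $y_*>0$, and $\kappa=y_*-g(y_*)$ is positive; see the Appendix.

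Call a configuration \emph{plain} if $S=\{1,\ldots,b\}$ for some $b$ and $\bh$ is constant on $S$ and on $\bar S$. Call any configuration \emph{efficient} if its value of $R(f)-\MISE$ is at least half the supremum of that quantity over plain configurations. This covers every minimizer of the MISE, whether the bandwidths are free or restricted to the sharpened form.

\begin{Theorem}\label{T1}
Under A1 there are constants $C$ and $d_0$, depending only on $\lambda$, with the following property. Let $d\ge d_0$, $N\ge d^3$ and $L=\log N+Jd$. Every efficient configuration satisfies
\[
\bigl|\,|S|-\min\{d,L/\kappa\}\,\bigr|\le C\sqrt d .
\]
If $L\le\kappa d$, it also satisfies
\begin{gather}
\sum_{j\in S}(\log h_j+y_*)^2+\sum_{j\in\bar S}h_j^2\le C,\label{bands}\\
\Bigl|\log\Bigl(1-\frac{\MISE}{R(f)}\Bigr)+d\,g(\infty)-\frac{L}{\kappa}\,g(y_*)\Bigr|\le C.\label{relative}
\end{gather}
\end{Theorem}

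\begin{Remark}
When $\kappa>J$, the optimal joint part reaches essentially all the variables at $\log N=(\kappa-J)d+O(\sqrt d)$. Before this crossover, (\ref{bands}) shows that the joint bandwidths stay near the constant $e^{-y_*}$. Additional data are spent on more variables, and the smoothing stays the same. The optimum is thus outside the vanishing-bandwidth regime of the usual expansions. The same bound shows that all but boundedly many of the joint bandwidths are nearly equal, so unequal sharpening has no first-order role under A1. Since $g(y_*)<g(\infty)$, (\ref{relative}) gives the exponential closeness mentioned in the Introduction.
\end{Remark}

In the next theorem, an active set or a vector $\boldsymbol\tau$ is called optimal if it minimizes the infimum of the MISE over the remaining bandwidth parameters.

\begin{Theorem}\label{T2}
For every $d\ge5$ there are a smooth positive density with standard normal marginals and sample sizes $N_1<N_2$ with the following property. Every optimal active set at $N_1$ contains $\{3,\ldots,d\}$, and the only optimal active set at $N_2$ is $\{1,2\}$. The same holds for sharpened bandwidths with budget $b\le d$. In that case the smallest optimal budget is at least $d-2$ at $N_1$ and equals $2$ at $N_2$.
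\end{Theorem}

\subsection*{The optimal size under the KL risk}

For a density $f$ on $\mathbb R^b$ and a positive definite $\bH$, define
\[
\Phi_N(f,\bH)=\sup_{t\ge1}\Bigl\{t\,\KL(f\,\|\,f*\phi_{t\bH})+(t-1)\Bigl[\Ent(f)-\log\bigl(N\sqrt{\det(2\pi\bH)}\bigr)\Bigr]-\frac b2\,t\log t\Bigr\}.
\]
The term with $t=1$ is the smoothing bias. Larger values of $t$ account for the finite sample.

\begin{Theorem}\label{T3}
Let $f$ be a density on $\mathbb R^b$ with finite entropy and finite covariance matrix $\Sigma$. For all $N$ and $\bH$,
\[
E\,\KL(f\,\|\,\widehat f_{\bH})\ge\Phi_N(f,\bH).
\]
Suppose also that $f$ is log-concave, and that $\Sigma\preceq K\bH$ and $b\le K\log N$ for some $K\ge1$. Then
\[
E\,\KL(f\,\|\,\widehat f_{\bH})\le\Phi_N(f,\bH)+C_K\,b^{3/4},
\]
where $C_K$ depends only on $K$.
\end{Theorem}

We return to stationary sequences. Let $\varepsilon_N$ be the infimum, over bandwidths, of the KL risk of the univariate KDE of the common marginal $f_1$. The logarithm of (\ref{svs}) is a sum over its factors. Hence, with optimized marginal bandwidths, the KL risk of SVS is that of the all-marginal estimator minus
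\begin{equation}\label{gain}
\Gamma_N(S,\bh)=E\log\widehat f_S(\bX_S)+|S|\{\Ent(f_1)+\varepsilon_N\}.
\end{equation}
With $\bH_S=\diag(h_j^2)_{j\in S}$, define
\begin{gather*}
\Xi(S,\bh,t)=|S|\,\Ent(f_1)+t\,E\log E'\bigl[\phi_{\bH_S}(\bX_S-\bX_S')^{1/t}\bigr],\\
\gamma=\sup\{t\ge1:\ \Xi(S,\bh,t)>0\text{ for some finite }S\subset\mathbb Z\text{ and some }\bh\}-1 .
\end{gather*}
Let $\mathcal M_N$ be the class of densities $\sum_{i=1}^Nw_i\prod_{j=1}^dk_{ij}(x_j)$, where $(w_i)$ is a probability vector and the $k_{ij}$ are arbitrary univariate densities.

\begin{Theorem}\label{T4}
Under A2--A4, the following statements hold.
\begin{enumerate}
\item[(i)] $0<\gamma\le\Lambda-1$, and $\sup_{S,\bh}\Gamma_N(S,\bh)=(\gamma+o(1))\log N$ as $N\to\infty$.
\item[(ii)] There are $c,C>0$ such that, for large $N$, every configuration with $\Gamma_N\ge\frac\gamma2\log N$ satisfies $c\log N\le|S|\le C\log N$.
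\item[(iii)] For every $N$, every $d$ and every $q\in\mathcal M_N$,
\[
\KL\Bigl(f\,\Big\|\,\prod_{j=1}^df_j\Bigr)-\KL(f\,\|\,q)\le(\Lambda-1)\log N .
\]
As $N\to\infty$ with $d$ as in A4, the supremum of the left side over $\mathcal M_N$ is $(\Lambda-1+o(1))\log N$.
\end{enumerate}
\end{Theorem}

\begin{Remark}
The bound in (iii) holds for each member of $\mathcal M_N$, so it applies to data-driven choices. It covers SVS tuned by cross-validation or by a genetic algorithm. When product kernels are used, it also covers the reduced set estimator of Girolami and He (2003) and the condensed estimator of Nishida (2023). Under A2, $\KL(f\|\prod_jf_j)$ grows linearly in $d$. All these methods therefore need $N$ exponential in $d$ to remove a fixed fraction of the error of the independence model.
\end{Remark}

For Gaussian sequences and a common bandwidth in the joint part, the constants are explicit. Under A1, put $\psi(u)=\log(1+u)+u/(1+u)$ and
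\[
\xi(h,t)=\frac12\log\frac e{h^2}-\frac t2\av{\psi\Bigl(\frac{\lambda}{th^2}\Bigr)}.
\]

\begin{Theorem}\label{T5}
Under A1 there is a unique $t_0>1$ with $\max_h\xi(h,t_0)=0$, and the maximizer $h_0$ is unique. Put $\gamma_0=t_0-1$ and $\kappa_0=-\partial_t\xi(h_0,t_0)>0$. Let $N\to\infty$ with $d\ge(\log N)/\kappa_0$, and consider all sets $S$ with a common bandwidth $h$ on $S$. Then $\sup\Gamma_N=(\gamma_0+o(1))\log N$, and an interval attains this value. Every sequence of such configurations with $\Gamma_N=(\gamma_0+o(1))\log N$ satisfies
\[
|S|=(1+o(1))\frac{\log N}{\kappa_0},\qquad h\to h_0 .
\]
\end{Theorem}

\section{Algorithm}\label{alg}

Under A1, the first-order optimum needs no search over subsets. It is computed from $\lambda$ as follows. The proofs of Theorems~\ref{T1} and~\ref{T5} show that each equation below is monotone in its unknown, so bisection applies.

\medskip
\noindent{\bf Step 0:} Compute $\ell(\cdot)$ and $J$.

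\noindent{\bf Step 1 (MISE):} Solve $g(y)-yg'(y)=0$ for $y_*>0$, and put $\kappa=y_*-g(y_*)$. The optimal size is given by (\ref{law}). Below the crossover, the joint bandwidth is close to $e^{-y_*}$.

\noindent{\bf Step 2 (KL):} For $t>1$, find the maximizer $h(t)$ of $\xi(\cdot,t)$ from
\[
\av{\{1+\lambda/(th^2)\}^{-2}}=1-1/t .
\]
Then solve $\xi(h(t),t)=0$ for $t_0$, and put $h_0=h(t_0)$.

\noindent{\bf Step 3 (KL):} With $u=\lambda/(t_0h_0^2)$, compute $\kappa_0=\frac12\av{\log(1+u)-u/(1+u)^2}$. Use $\lfloor(\log N)/\kappa_0\rfloor$ consecutive variables with bandwidth $h_0$.

\section{Numerical illustration}\label{num}

For the Gaussian autoregression with $r_k=\rho^{|k|}$,
\[
\ell(s)=\log\frac{a_s+\sqrt{a_s^2-4\rho^2s^2}}2,\qquad a_s=1-\rho^2+s(1+\rho^2).
\]
The Type AR1 model of Nishida (2026) has $\rho=0.4$ and $d=10$. Step~1 gives $J\approx0.0213$, $e^{-y_*}\approx0.222$ and $\kappa\approx1.456$. Table~\ref{tab} compares the leading term of (\ref{law}) with the sizes found there by exhaustive search.

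\begin{table}[h]
\centering
\begin{tabular}{lcccccc}
\hline\hline
$N$ & $100$ & $250$ & $500$ & $10^3$ & $10^4$ & $10^6$\\
\hline
Exhaustive search (Nishida, 2026, Table 2) & 3 & 3 & 4 & 4 & 6 & 10\\
$(\log N+Jd)/\kappa$ & 3.3 & 3.9 & 4.4 & 4.9 & 6.5 & 9.6\\
\hline\hline
\end{tabular}
\caption{Optimal size of the joint part for $\rho=0.4$ and $d=10$.}\label{tab}
\end{table}

The rows differ by less than one at every sample size. This is more than Theorem~\ref{T1} guarantees, since $d=10$ is small, three columns have $N<d^3$, and the published search neglects the dependence between the factors of (\ref{svs}). The bandwidths agree less well: the published ones lie between $0.33$ and $0.47$.

For the KL risk, Steps 2 and 3 give $\gamma_0\approx0.10$, $\kappa_0\approx0.57$ and $h_0\approx0.53$. The constant for arbitrary mixtures is $\Lambda-1=2\rho/(1-\rho)=4/3$. In this model, SVS with a common joint bandwidth thus attains about $8\%$ of the largest gain available to $N$ product kernels.

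\section{Discussion}\label{disc}

For the stationary sequences considered here, multiplying $N$ by a constant buys a bounded number of further variables and a bounded amount of further dependence, to first order. Theorem~\ref{T4}(iii) shows that this limit comes from using $N$ product kernels, so better search procedures cannot remove it. To capture a fixed fraction of the dependence with polynomially many observations, an estimator must leave $\mathcal M_N$, for instance by multiplying many low-dimensional factors as forest estimators do.

Theorem~\ref{T2} shows why monotonicity needs an assumption. A strong dependence at a fine scale is invisible in small samples. When it first becomes visible, resolving it takes the whole sample, and it displaces a larger group of weakly dependent variables.

Several questions remain. Theorem~\ref{T1} is limited to Gaussian data with $N\ge d^3$, and it does not prove exact monotonicity under A1. Under A2--A4 we obtain the constant of the gain but only the order of the optimal size. We do not know whether unequal bandwidths can improve the constant $\gamma_0$ of Theorem~\ref{T5}. Finally, apart from Theorem~\ref{T4}(iii), the results concern oracle configurations.

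\section*{Appendix}

The letters $c$ and $C$ denote positive constants that may change from line to line.

\subsection*{Two lemmas}

Parts (a) and (b) of the first lemma are classical bounds of Szeg\H o type (Grenander and Szeg\H o, 1958; Laptev and Safarov, 1996). Let $\Sigma$ be the covariance matrix of $\bX$, and $\Sigma_S$ that of $\bX_S$.

\begin{Lemma}\label{L1}
Assume A1, and let $F$ be concave and twice continuously differentiable on $[\lambda_-,\lambda_+]$.
\begin{enumerate}
\item[(a)] $\tr F(\Sigma_S)\ge|S|\av{F(\lambda)}$ for every $S$.
\item[(b)] $\tr F(\Sigma_S)\le|S|\av{F(\lambda)}+C\sup|F''|$ if $S$ is an interval, where $C$ depends only on $\lambda$.
\item[(c)] $\log\det(\Sigma+\diag(s_j))\ge\sum_{j=1}^d\ell(s_j)$ for all $s_1,\ldots,s_d\ge0$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Let $v_1,\ldots,v_{|S|}$ be orthonormal eigenvectors of $\Sigma_S$, and put $p_k(\omega)=|\sum_{j\in S}v_{kj}e^{ij\omega}|^2$. Then $\av{p_k}=1$, $\sum_kp_k=|S|$, and the $k$th eigenvalue is $\av{\lambda p_k}$. Jensen's inequality gives (a). By Taylor's formula, the total gap in Jensen's inequality is at most
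\[
\tfrac12\sup|F''|\,\bigl(|S|\av{\lambda^2}-\tr\Sigma_S^2\bigr).
\]
For an interval the last factor equals $\sum_k\min(|k|,|S|)r_k^2$, which gives (b).

For (c), let $B_z=\diag(\max(s_j,z))$. Since $B_z\succeq z\bI$,
\[
[(\Sigma+B_z)^{-1}]_{jj}\le[(\Sigma+z\bI)^{-1}]_{jj}=\sup_{v}\{2v_j-v^\top(\Sigma+z\bI)v\}\le\av{\frac1{\lambda+z}}=\ell'(z).
\]
In the last inequality we wrote the expression in braces as $\av{2\,\mathrm{Re}(Ve^{-ij\omega})-(\lambda+z)|V|^2}$, with $V=\sum_kv_ke^{ik\omega}$, and maximized pointwise. Hence, except at finitely many $z$,
\[
\frac{d}{dz}\log\det(\Sigma+B_z)\le\#\{j:s_j<z\}\,\ell'(z).
\]
Integration from $0$ to $z_0=\max_js_j$ gives
\[
\log\det(\Sigma+z_0\bI)-\log\det(\Sigma+\diag(s_j))\le\sum_j\{\ell(z_0)-\ell(s_j)\}.
\]
By (a), the first term is at least $d\,\ell(z_0)$.
\end{proof}

The second lemma is the random coding bound of rate--distortion theory (Cover and Thomas, 2006, Chapter 10; see Dembo and Kontoyiannis, 2002, for its use in approximate pattern matching).

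\begin{Lemma}\label{L2}
Let $X\sim P$ and $Y_1,\ldots,Y_M\sim Q$ be independent, and let $D(x,y)\ge0$. Let $\pi$ be a law with first marginal $P$ and density $e^\iota$ with respect to $P\otimes Q$. For $z\ge0$ put $\delta=\pi(\iota>z)+\exp(-Me^{-z})$. Then, for all $u$,
\begin{equation}\label{tail}
\Pr\bigl(\min_iD(X,Y_i)>u\bigr)\le\pi(D>u)+\delta .
\end{equation}
Consequently, for all $a\ge0$,
\begin{equation}\label{cover}
E\min_iD(X,Y_i)\le E_\pi D+\delta a+E\{D(X,Y_1)-a\}_+ .
\end{equation}
\end{Lemma}

\begin{proof}
Fix $x$ and let $p=\pi(D\le u,\ \iota\le z\mid x)$. Then $Q(D(x,\cdot)\le u)\ge pe^{-z}$. The conditional probability that the minimum exceeds $u$ is therefore at most $\exp(-pMe^{-z})$, which by convexity is at most $1-p+\exp(-Me^{-z})$. Averaging over $x$ gives (\ref{tail}). For (\ref{cover}), integrate (\ref{tail}) over $u\le a$, and bound the minimum by $D(X,Y_1)$ for $u>a$.
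\end{proof}

\subsection*{Proof of Theorem~\ref{T1}}

Constants depend only on $\lambda$, and $d$ is large.

\emph{The function $g$.} We have $g(y)=-J-\frac12\ell(e^{-2y}/2)$, so $g'(y)=\av{(1+2\lambda e^{2y})^{-1}}\in(0,1)$ and $g''<0$. Clearly $g(0)<0$. Since $(1+\lambda)/2\ge\sqrt\lambda$, we also have $g(\infty)\ge-\frac14\av{\log\lambda}>0$. The intercept $\alpha(y)=g(y)-yg'(y)$ has derivative $-yg''(y)>0$ on $(0,\infty)$ and runs from $g(0)$ to $g(\infty)$. It therefore has a unique positive root $y_*$. Put $\mu=g'(y_*)$, so that $g(y_*)=\mu y_*$ and $\kappa=(1-\mu)y_*>0$. By strict concavity,
\begin{equation}\label{tangent}
\mu y-g(y)\ge c\min\{|y-y_*|,|y-y_*|^2\}\qquad(y\in\mathbb R).
\end{equation}
Put $u(h)=\frac12\{\ell(1+h^2)-\ell(1)\}$ and $v(h)=\frac12\log(1+h^2)$. The function $z\ell'(z)$ is increasing, and $\mu<g'(0)<\ell'(1)$. Hence
\begin{equation}\label{uv}
u(h)\ge\ell'(1)v(h)\ge(\mu+c)v(h).
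\end{equation}

\emph{The exact MISE.} Write $R(f)-\MISE=2U-V$, where $U=E\int\widehat q_Sf$ and $V=E\int\widehat q_S^{\,2}$. As in Marron and Wand (1992), both are Gaussian integrals. Let $I_0$ and $(I_j)_{j\in\bar S}$ be independent and uniform on $\{1,\ldots,N\}$. Put $I_j=I_0$ for $j\in S$, and $Y_j=X_{I_jj}$. With $\bH=\diag(h_j^2)$, the estimator $\widehat q_S(\bx)$ is the average of $\phi_{\bH}(\bx-\bY)$ over these indices. Therefore
\begin{equation}\label{UV}
U=E\,\phi_{\bH}(\bX-\bY),\qquad V=E\,\phi_{2\bH}(\bY-\bY'),
\end{equation}
where $\bY'$ is built from the same sample with an independent copy $I'$ of the indices. Formula (\ref{UV}) holds for any $f$. For a given configuration, put $y_j=-\log h_j$ and
\[
G=\sum_{j\in S}g(y_j)-\sum_{j\in\bar S}u(h_j),\qquad T=\sum_{j\in S}y_j-\sum_{j\in\bar S}v(h_j),\qquad a=-\tfrac12\{\log2\pi+\ell(1)\}.
\]
Note that $-\frac12\log4\pi=a-J$.

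\emph{An upper bound for $U$.} Given $I$, the vector $\bY$ is Gaussian with covariance $\Sigma_I=(r_{j-k}1\{I_j=I_k\})_{j,k}$. Its eigenvalues lie in $[\lambda_-,\lambda_+]$, and $U=E\det\{2\pi(\Sigma+\Sigma_I+\bH)\}^{-1/2}$. Draw the indices one at a time, $I_0$ first, and let $\nu$ count the draws that repeat an earlier value. If $\nu=0$, then $\Sigma+\Sigma_I+\bH=M(1)$, where
\[
M(z)=\begin{pmatrix}2\Sigma_S+\bH_S&z\,\Sigma_{S\bar S}\\ z\,\Sigma_{\bar SS}&\Sigma_{\bar S}+\bI+\bH_{\bar S}\end{pmatrix}.
\]
In general $\Sigma+\Sigma_I+\bH$ differs from $M(1)$ by a matrix of rank at most $2\nu$, and it dominates $(\lambda_-/\lambda_+)M(1)$. Its determinant is thus at least $(\lambda_-/\lambda_+)^{2\nu}\det M(1)$. Each draw is a repeat with conditional probability at most $d/N$. Since $N\ge d^3$, we get $E(\lambda_+/\lambda_-)^\nu\le C$ and $\Pr(\nu=0)\ge\frac12$, so
\begin{equation}\label{Udet}
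\log U=-\tfrac12\log\det\{2\pi M(1)\}+O(1).
\end{equation}

Let $s_j=h_j^2/2$ on $S$ and $s_j=1+h_j^2$ on $\bar S$. The matrix $M(\sqrt2)$ is obtained from $\Sigma+\diag(s_j)$ by multiplying the rows and columns in $S$ by $\sqrt2$. It is therefore positive definite, and the Schur complement formula shows that $\det M(z)$ is nonincreasing on $[0,\sqrt2]$. By Lemma~\ref{L1}(c),
\[
\log\det M(1)\ge\log\det M(\sqrt2)\ge\sum_{j\in S}\{\log2+\ell(h_j^2/2)\}+\sum_{j\in\bar S}\ell(1+h_j^2).
\]
Together with (\ref{Udet}), this gives $\log U\le ad+G+C$.

\emph{A lower bound for $V$.} The event $I_0=I_0'$ has probability $1/N$. On it, given the indices, $\bY-\bY'$ is centered Gaussian with variances zero on $S$ and at most $2$ on $\bar S$. Hadamard's inequality gives
\[
V\ge N^{-1}(4\pi)^{-d/2}\prod_{j\in S}h_j^{-1}\prod_{j\in\bar S}(1+h_j^2)^{-1/2}=\exp(ad-L+T).
\]
Thus every configuration with $2U-V>0$ satisfies
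\begin{equation}\label{conv}
\log(2U-V)\le ad+G+C,\qquad T\le L+G+C.
\end{equation}

\emph{Plain configurations.} Let $S=\{1,\ldots,b\}$, with $h_j=h=e^{-y}$ on $S$ and $h_j^2=1/d$ on $\bar S$, where $0\le y\le\frac14\log d$. From (\ref{Udet}), $\det M(1)\le\det M(0)$ and Lemma~\ref{L1}(b),
\begin{equation}\label{Ulow}
\log U\ge ad+bg(y)-C.
\end{equation}
To bound $V$, condition on $(I_0,I_0')$, draw the other $2|\bar S|$ indices one at a time, and let $\nu'$ count the repeats. For all but at most $2\nu'$ coordinates $j\in\bar S$, each of $I_j$ and $I_j'$ occurs only once among all the indices. The factor $\phi_{2h_j^2}(Y_j-Y_j')$ of such a coordinate is independent of the other factors and has mean at most $(4\pi)^{-1/2}$. The factor of any other $j\in\bar S$ is at most $(d/4\pi)^{1/2}$. Moreover, $E[d^{\nu'}\mid I_0,I_0']\le(1+4d^2/N)^{2d}\le e^8$. Separating the cases $I_0=I_0'$ and $I_0\ne I_0'$, and using Lemma~\ref{L1}(a) in the second, we obtain
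\[
V\le C\exp(ad-L+by)+C\exp\{ad-Jd-\tfrac b2\ell(h^2)\}.
\]
By (\ref{Ulow}), the logarithm of the ratio of $U$ to the second term is at least
\[
(d-b)J+\tfrac b2\{\ell(h^2)-\ell(h^2/2)\}-C\ge c\,dh^2-C\ge c\sqrt d-C.
\]
So the second term is at most $U/2$. The first is at most $U/2$ if $b\{y-g(y)\}\le L-C_0$ for a suitable constant $C_0$. In that case $2U-V\ge U$. Consequently every efficient configuration has $2U-V>0$ and, by (\ref{conv}),
\begin{equation}\label{ach}
G+C\ge\log(2U-V)-ad\ge bg(y)-C
\end{equation}
for all $1\le b\le d$ and $0\le y\le\frac14\log d$ with $b\{y-g(y)\}\le L-C_0$.

\emph{Conclusion.} Fix an efficient configuration. If $L-C_0>\kappa d$, let $y_1>y_*$ solve $y-g(y)=(L-C_0)/d$. On $[y_*,\infty)$ the left side has slope between $1-\mu$ and $1$.

Suppose first that $L\le\kappa d+\sqrt d$. If $L-C_0\le\kappa d$, use (\ref{ach}) with $y=y_*$ and $b=\lfloor(L-C_0)/\kappa\rfloor$. Otherwise use it with $b=d$ and $y=y_1$; then $y_1-y_*\le C/\sqrt d$, so $\mu y_1-g(y_1)\le C/d$. In both cases $bg(y)\ge\mu L/(1-\mu)-C$. Now consider
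\[
\Delta=\mu T-G=\sum_{j\in S}\{\mu y_j-g(y_j)\}+\sum_{j\in\bar S}\{u(h_j)-\mu v(h_j)\}.
\]
Every summand is nonnegative, by (\ref{tangent}) and (\ref{uv}). By (\ref{conv}) and (\ref{ach}),
\[
0\le\Delta\le\mu L-(1-\mu)G+C\le C.
\]
It follows that $G=\mu L/(1-\mu)+O(1)$ and $T=L/(1-\mu)+O(1)$. The bound $\Delta\le C$, with (\ref{tangent}) and (\ref{uv}), gives (\ref{bands}). By (\ref{bands}) and the Cauchy--Schwarz inequality, $T=|S|y_*+O(\sqrt d)$. Hence $|S|=L/\kappa+O(\sqrt d)$. Finally, Lemma~\ref{L1} gives $\log R(f)=ad+d\,g(\infty)+O(1)$, and $\mu/(1-\mu)=g(y_*)/\kappa$. So (\ref{ach}) gives (\ref{relative}).

Suppose next that $L>\kappa d+\sqrt d$ and $y_1\le\frac14\log d$. Put $\mu_1=g'(y_1)\le\mu$. The tangent at $y_1$ and (\ref{uv}) give $G\le\alpha(y_1)|S|+\mu_1T$. By (\ref{conv}),
\[
(1-\mu_1)G\le\alpha(y_1)|S|+\mu_1L+C.
\]
By (\ref{ach}) with $b=d$ and $y=y_1$,
\[
(1-\mu_1)G\ge(1-\mu_1)d\,g(y_1)-C=\alpha(y_1)d+\mu_1(L-C_0)-C.
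\]
Thus $\alpha(y_1)(d-|S|)\le C$. Since $y_1-y_*\ge1/(2\sqrt d)$, we have $\alpha(y_1)\ge c/\sqrt d$, and $d-|S|\le C\sqrt d$.

In the remaining case $y_1>\frac14\log d$. Then (\ref{ach}) with $b=d$ and $y=\frac14\log d$ gives $G\ge d\,g(\infty)-C\sqrt d$. As $G\le|S|g(\infty)$, again $d-|S|\le C\sqrt d$. \hfill$\Box$

\subsection*{Proof of Theorem~\ref{T2}}

Here constants may depend on $d$, and $\|\cdot\|$ is the $L_2$ norm. Let $\phi$ be the standard normal density on $\mathbb R^d$, and $R_0=\|\phi\|^2=(4\pi)^{-d/2}$. For $0\le\eta\le\frac12$ and an integer $k\ge1$, define
\[
\chi=\phi\prod_{j=3}^d\sin x_j,\qquad f^0=\phi+\eta\chi,\qquad \zeta=\tfrac12f^0\sin(kx_1)\sin(kx_2),\qquad f=f^0+\zeta .
\]
Then $f$ is a smooth positive density with standard normal marginals, and $\int f^0\zeta=0$. We take $N_2=Ak^2$, and choose the integer $A$, then $\eta$, then $N_1$, and finally $k$.

We use the following observation twice. If $w$ is bounded and odd in $x_j$ for some $j\in\bar S$, then
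\begin{equation}\label{odd}
\Bigl|E\int\widehat q_Sw\Bigr|\le\frac dN\sup|w|.
\end{equation}
Indeed, in the representation preceding (\ref{UV}), the index $I_j$ is shared with probability at most $d/N$. When it is not shared, $Y_j$ is symmetric and independent of the other coordinates.

\emph{The sample size $N_2$ when $\eta=0$.} The terms $o(1)$ tend to zero as $k\to\infty$ with $A$ fixed, uniformly in the configuration. We have $\|\zeta\|^2=R_0/16+o(1)$. If $S\not\supseteq\{1,2\}$, then (\ref{odd}) with $w=\zeta$ and the Cauchy--Schwarz inequality give $\MISE\ge R_0/16-o(1)$.

Let $S\supseteq\{1,2\}$. The factors of $\widehat q_S$ are then independent, and $E\widehat q_S=f*\phi_{\bH}$. Put $u_1=kh_1$, $u_2=kh_2$, and $u_j=h_j$ for $j\ge3$. Let $\widetilde f$ and $\widetilde\phi$ be Fourier transforms. Up to $o(1)$ in $L_1$, the function $|\widetilde f|^2$ is the sum of $|\widetilde\phi|^2$ and of four translates of $|\widetilde\phi|^2/64$, centered at $(\pm k,\pm k,0,\ldots,0)$. Apply Plancherel's formula to the squared bias, and keep only the variance of the joint factor. This gives
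\begin{equation}\label{lowN2}
\frac{\MISE}{R_0}\ge\frac{\bigl(1-e^{-(u_1^2+u_2^2)/2}\bigr)^2}{16}+c\min\Bigl\{1,\max_{j\ge3}u_j^4\Bigr\}+\frac{\prod_{j\in\bar S}(1+u_j^2)^{-1/2}}{A\prod_{j\in S}u_j}-o(1).
\end{equation}
As a reference, take $S=\{1,2\}$, $u_1^2=u_2^2=2A^{-1/3}$ and $h_j=N_2^{-1/5}$ for $j\ge3$. The marginal factors are consistent in mean square, and the same calculation gives
\[
\MISE/R_0\le\tfrac34A^{-2/3}+o(1).
\]

Now consider any configuration with $\MISE/R_0\le A^{-2/3}$, where first $A$ and then $k$ is large. It has $S\supseteq\{1,2\}$, and (\ref{lowN2}) forces $\max_ju_j\le CA^{-1/6}$. If $|S|\ge3$, the third term in (\ref{lowN2}) is at least $cA^{-1/2}$, which is a contradiction. So $S=\{1,2\}$. Put $p=u_1u_2$ and $\theta=(u_1^2+u_2^2)/(2p)$. Then (\ref{lowN2}) gives
\[
\frac{\MISE}{R_0}\ge(1-CA^{-1/3})\Bigl(\frac{\theta^2p^2}{16}+\frac1{Ap}\Bigr)-o(1)\ge(1-CA^{-1/3})\,\tfrac34\,\theta^{2/3}A^{-2/3}-o(1).
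\]
For sharpened bandwidths with $\tau_1\ne\tau_2$ and $\tau_1+\tau_2\le d$, we have $\theta=(\tau_1+\tau_2)/(2\sqrt{\tau_1\tau_2})\ge1+c$.

We can therefore fix $A$ and $\delta>0$ such that, for all large $k$, the reference configuration is better by at least $\delta$ than every configuration with $S\ne\{1,2\}$. It is also better by $\delta$ than every sharpened configuration on $\{1,2\}$ with $\tau_1\ne\tau_2$ and budget at most $d$.

\emph{Positive $\eta$.} By (\ref{UV}), given the indices, $U$ and $V$ are expectations of nonnegative functions of at most $2d$ independent vectors with density $f$. Passing from $0$ to $\eta$ thus multiplies each of $U$, $V$ and $R(f)$ by a factor between $(1-\eta)^{2d}$ and $(1+\eta)^{2d}$. Since $V\le2\,\MISE+2R(f)$ and $2U\le V+R(f)$,
\[
|\MISE_\eta-\MISE_0|\le C\eta(1+\MISE_0),
\]
uniformly in $N$, $k$ and the configuration. Fix $\eta>0$ so small that the preceding comparisons hold with margin $\delta/2$.

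\emph{The sample size $N_1$.} Put $\epsilon=\eta^2\|\chi\|^2/8$, and note that $\int f^0\chi=\eta\|\chi\|^2$. If $S\not\supseteq\{3,\ldots,d\}$, then (\ref{odd}) with $w=\chi$ gives $E\|\widehat q_S-f^0\|^2\ge4\epsilon$ for large $N$, uniformly in $k$ and $\bh$.

For comparison, take $S=\{3,\ldots,d\}$ with all bandwidths equal to a small fixed $h$. Each factor of $\widehat q_S$ is an average of i.i.d.\ bounded elements of $L_2$ whose law does not depend on $k$. So $E\|\widehat q_S-f^0\|^2\le\epsilon$ for large $N$, uniformly in $k$. Fix $N_1$ for which both statements hold. For any configuration,
\begin{equation}\label{split}
\MISE=E\|\widehat q_S-f^0\|^2+\|\zeta\|^2-2E\int\widehat q_S\zeta,\qquad\Bigl|\int\widehat q_S\zeta\Bigr|\le\frac Ck\Bigl(1+\frac1{h_1}\Bigr),
\end{equation}
where the inequality follows by integrating by parts in $x_1$. The comparison configuration thus has $\MISE\le\|\zeta\|^2+\epsilon+o(1)$ as $k\to\infty$.

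Consider any configuration with $\MISE\le\|\zeta\|^2+2\epsilon$ at $N_1$. It has $2U-V\ge\|f^0\|^2-2\epsilon\ge R_0/2$. Since $f\le\frac94\phi$, we have $U\le C\prod_j(1+h_j^2)^{-1/2}$. Hence all $h_j$ are at most $C$, and $V\le C$. The event that $I_j=I_j'$ for $j=1,\ldots,d$ gives $V\ge N_1^{-d}R_0/\prod_jh_j$. So $h_1$ is bounded below, independently of $k$. For large $k$, (\ref{split}) now gives $E\|\widehat q_S-f^0\|^2\le3\epsilon$, and therefore $S\supseteq\{3,\ldots,d\}$.

Choose $k$ large enough for both parts and for $N_2>N_1$. Both comparison configurations have a common bandwidth on $S$, so the conclusions also hold for sharpened bandwidths. At $N_1$ an optimal budget is at least $|S|\ge d-2$. At $N_2$ an optimal $\boldsymbol\tau$ has $\tau_1=\tau_2$, and this gives the same estimators as $\tau_1=\tau_2=1$. \hfill$\Box$

\subsection*{Proof of Theorem~\ref{T3}}

Define $F(t)=(t-1)\log N+tE\log E'[\phi_{\bH}(\bX-\bX')^{1/t}]$. The identity
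\[
\phi_{\bH}^{1/t}=\det(2\pi\bH)^{(1-1/t)/2}\,t^{b/2}\,\phi_{t\bH}
\]
shows that $\Phi_N=-\Ent(f)-\inf_{t\ge1}F(t)$. The two claims are therefore the right and left inequalities in
\begin{equation}\label{master}
\inf_{t\ge1}F(t)-C_Kb^{3/4}\le E\log\widehat f_{\bH}(\bX)\le\inf_{t\ge1}F(t).
\end{equation}

The right inequality is the fractional moment bound familiar from the random energy model. For $t\ge1$,
\[
\log\widehat f_{\bH}(\bx)\le-\log N+t\log\sum_i\phi_{\bH}(\bx-\bX_i)^{1/t},
\]
and we apply Jensen's inequality to the expectation over the sample.

For the left inequality, a linear change of variables lets us assume $\bH=\bI$. Put $D(\bx,\by)=\frac12|\bx-\by|^2$ and $W=ED(\bX,\bX')=\tr\Sigma\le Kb$. We omit the constant $-\frac b2\log2\pi$ from $F$ and from $\log\widehat f_{\bH}$. Then $E\log\widehat f_{\bH}(\bX)\ge-W$ by Jensen's inequality, and $F(1)\le0$. So we may assume that $b$ exceeds a constant depending on $K$.

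For $0<m\le1$, put
\[
Z_m(\bx)=E'e^{-mD(\bx,\bX')},\qquad\iota=-mD(\bx,\by)-\log Z_m(\bx),
\]
and let $\pi$ be the law of a pair $(\bX,\bY)$ with density $f(\bx)f(\by)e^{\iota}$. The mean $\bar\iota(m)=E_\pi\iota$ is continuous in $m$, and $0\le\bar\iota(m)\le mW$. The conditional mean $e(\bx)=E_\pi[D\mid\bx]$ is nonincreasing in $m$, so $Ee(\bX)\le W$.

We use two Poincar\'e inequalities. If a density is $e^{-m|\by|^2/2}$ times a log-concave function, then $\Var(w)\le m^{-1}E|\nabla w|^2$ (Brascamp and Lieb, 1976). For a log-concave density on $\mathbb R^b$ with covariance $\Sigma$, we have $\Var(w)\le C_PE|\nabla w|^2$ with $C_P\le C\|\Sigma\|_{\mathrm{op}}\log(2b)$ and $C$ universal (Klartag, 2023). The first applies to the law of $\bY$ given $\bx$, and yields
\[
\Var_\pi(D\mid\bx)\le2e(\bx)/m,\qquad\Cov_\pi(\bY\mid\bx)\preceq\bI/m.
\]
Thus $\Var_\pi(\iota\mid\bx)\le2e(\bx)$. Differentiation gives $\nabla E_\pi[\iota\mid\bx]=-m^2\Cov_\pi(D,\bY\mid\bx)$, whose squared norm is at most $2m^2e(\bx)$. The second inequality, which also holds for $f\otimes f$, now gives
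\begin{equation}\label{vars}
\Var_\pi(\iota)\le2W(1+C_P),\qquad\Var\,D(\bX,\bX')\le4C_PW.
\end{equation}
Both bounds are $O_K(b\log b)$.

Let $\sigma=b^{3/4}$, so that $3\sigma\le\frac12\log N$. Take $m=1$ if $\bar\iota(1)\le\log N-3\sigma$. Otherwise choose $m$ with $\bar\iota(m)=\log N-3\sigma$; then $m\ge(\log N)/(2W)\ge1/(2K^2)$. Put $t=1/m$ and $M=\lceil e^{\bar\iota+2\sigma}\rceil\le e^{\bar\iota+3\sigma}\le N$.

The KDE is the average of the KDEs of all subsamples of size $M$. We use the concavity of the logarithm and then keep only the nearest observation:
\[
E\log\widehat f_{\bH}(\bX)\ge-\log M-E\min_{i\le M}D(\bX,\bX_i).
\]
Apply Lemma~\ref{L2} with $z=\bar\iota+\sigma$ and $a=W$. By (\ref{vars}) and Chebyshev's inequality, $\delta=O_K(b^{-1/2}\log b)$. The expected minimum is thus at most $E_\pi D+O_K(\sqrt b\log b)$. Since $E_\pi D=-t\{\bar\iota+E\log Z_m(\bX)\}$,
\[
E\log\widehat f_{\bH}(\bX)\ge F(t)-(t-1)(\log N-\bar\iota)-O_K(\sigma).
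\]
Either $t=1$, or $t\le2K^2$ and $\log N-\bar\iota=3\sigma$. This proves (\ref{master}). \hfill$\Box$

\subsection*{Proof of Theorem~\ref{T4}}

Constants depend on the law of the sequence. The quantity $t\log E'[\phi_{\bH_S}(\bx-\bX_S')^{1/t}]$ is strictly decreasing in $t$, and it lies between $E'\log\phi_{\bH_S}(\bx-\bX_S')$ and $\log\phi_{\bH_S}(\mathbf 0)$. Hence $\Xi$ is finite, continuous in $(\bh,t)$, and strictly decreasing in $t$ for nonempty $S$. The right inequality in (\ref{master}) gives, for all $t\ge1$,
\begin{equation}\label{gconv}
\Gamma_N(S,\bh)\le(t-1)\log N+\Xi(S,\bh,t)+|S|\varepsilon_N.
\end{equation}

\emph{Small bandwidths.} For fixed $S$, we claim that
\begin{equation}\label{smallh}
E\log(f_S*\phi_{h^2\bI})(\bX_S)\to-\Ent(f_S)\qquad(h\to0).
\end{equation}
The integrand converges almost surely and is bounded above. Let $p_h$ be obtained by averaging $f_S$ over the cubes of a grid of side $h\le1$. Then $f_S*\phi_{h^2\bI}\ge c\,p_h$, with $c$ depending only on $|S|$. The densities $p_h$ have bounded second moments. By H\"older's inequality, $E\,p_h(\bX_S)^{-\theta}=\int p_h^{1-\theta}$ is bounded for some $\theta>0$. This gives uniform integrability and proves (\ref{smallh}).

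For fixed $h$, the expected logarithm of the univariate KDE at $X_1$ tends to $E\log(f_1*\phi_{h^2})(X_1)$. Indeed, the law of large numbers applies, and the absolute value of the logarithm is at most $C_h+(2h^2N)^{-1}\sum_i(X_1-X_{i1})^2$, which is uniformly integrable. With (\ref{smallh}), this shows that $\varepsilon_N\to0$.

The sequence is not i.i.d., so $|S|\Ent(f_1)>\Ent(f_S)$ for some $S$. By (\ref{smallh}) and continuity, $\Xi(S,\bh,t)>0$ for some $\bh$ and some $t>1$. Thus $\gamma>0$.

\emph{Large active sets.} Let $\Xi_1(h,t)$ be the value of $\Xi$ for a single variable. Applying A3 to $\bX'$ gives
\begin{equation}\label{tensor}
\Xi(S,\bh,t)\le\sum_{j\in S}\Xi_1(h_j,t/\Lambda)\qquad(t\ge\Lambda).
\end{equation}
Since $\Xi_1(h,1)=-\KL(f_1\|f_1*\phi_{h^2})\le0$, we get $\gamma\le\Lambda-1$. Also $\Xi_1(h,2)<0$ for every $h$, and
\[
\Xi_1(h,2)\le\min\bigl\{\Ent(f_1)-\tfrac12\log(2\pi h^2),\ -\Ent(f_1)+\tfrac12\log(8\pi h^2)\bigr\}.
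\]
The second bound uses the identity for $\phi_{\bH}^{1/t}$ above and the nonnegativity of KL. So $\Xi_1(h,2)\to-\infty$ as $h\to0$ and as $h\to\infty$, and
\begin{equation}\label{neg}
\sup_h\Xi_1(h,2)=-c_1<0.
\end{equation}
Take $t=2\Lambda$ in (\ref{gconv}). Once $\varepsilon_N\le c_1/2$, every configuration with $\Gamma_N\ge0$ has $|S|\le C\log N$. For $t>1+\gamma$ we have $\Xi\le0$, so (\ref{gconv}) now gives $\sup\Gamma_N\le(\gamma+o(1))\log N$.

The chain rule gives $\Ent(f_S)\ge|S|\,\overline{\Ent}$. Hence $\Gamma_N\le|S|\{\Ent(f_1)-\overline{\Ent}+\varepsilon_N\}$. This completes (ii).

\emph{Attainment in (i).} Fix $S_0$, $\bh_0$ and $t>1$ with $\Xi_0=\Xi(S_0,\bh_0,t)>0$; here $t$ can be arbitrarily close to $1+\gamma$. Let $\bH_0$ be the corresponding bandwidth matrix. Let $\pi_0$ have density $f_{S_0}(\bx)f_{S_0}(\by)e^{\iota_0}$, where
\[
e^{\iota_0}=\frac{\phi_{\bH_0}(\bx-\by)^{1/t}}{E'[\phi_{\bH_0}(\bx-\bX_{S_0}')^{1/t}]}.
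\]
Then $\iota_0$ is $\pi_0$-integrable, its mean $\bar\iota$ is positive, and
\begin{equation}\label{payoff}
E_{\pi_0}\log\phi_{\bH_0}(\bX-\bY)+|S_0|\Ent(f_1)=\Xi_0+t\bar\iota>t\bar\iota.
\end{equation}
Fix $0<\epsilon<1$ and let $n=\lfloor(1-\epsilon)(\log N)/\bar\iota\rfloor$. Let $S$ consist of $n$ translates of $S_0$, separated by gaps $k_N$, each with the bandwidths $\bh_0$. By A4, they fit in $\{1,\ldots,d\}$ for large $N$. Let $D(\bx,\by)=\frac12(\bx-\by)^\top\bH_S^{-1}(\bx-\by)$.

If the translates were independent, Lemma~\ref{L2} would apply with $\pi=\pi_0^{\otimes n}$, $M=N$ and $z=(1-\epsilon/2)\log N$, and the law of large numbers would give $\delta\to0$. The true joint law of $\bX_S$ and the $N$ sample subvectors is within $(N+1)n\beta(k_N)\to0$ of that law in total variation. So (\ref{tail}), and hence (\ref{cover}), holds for the true law with some $\delta\to0$.

The variables $D(\bX_S,\bX_S')/n$ are averages of identically distributed integrable variables, so they are uniformly integrable. Taking $a=n/\sqrt\delta$ in (\ref{cover}) shows that the expected minimum is at most $E_\pi D+o(n)$. Keep only the nearest observation in $\widehat f_S$, and use (\ref{payoff}) and $\varepsilon_N\ge0$:
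\[
\Gamma_N\ge nt\bar\iota-\log N-o(n)=\{t(1-\epsilon)-1-o(1)\}\log N.
\]
Letting $\epsilon\to0$ and $t\to1+\gamma$ proves (i).

\emph{The bound in (iii).} Let $g_{ij}=k_{ij}/f_1$ on $\{f_1>0\}$, so that $Eg_{ij}(X_j)\le1$. By subadditivity of $z^{1/\Lambda}$, Jensen's inequality and A3,
\[
E\log\frac{q(\bX)}{\prod_jf_1(X_j)}\le\Lambda\log\sum_iw_i^{1/\Lambda}E\prod_jg_{ij}(X_j)^{1/\Lambda}\le\Lambda\log\sum_iw_i^{1/\Lambda}\le(\Lambda-1)\log N.
\]

\emph{Sharpness in (iii).} We use the known link between Brascamp--Lieb constants and information inequalities (Carlen and Cordero-Erausquin, 2009; Nair, 2014). Let $1<t<\Lambda$. By the minimality of $\Lambda$, there are a finite $S_0$ and functions $g_j\ge0$ with
\[
Eg_j(X_j)=1,\qquad Z=E\prod_{j\in S_0}g_j(X_j)^{1/t}>1.
\]
After truncating and renormalizing, we may assume that each $\log g_j$ is bounded. Put $w=Z^{-1}\prod_jg_j^{1/t}$. It is not almost surely constant, because $Ew=1$ and $E\log w\le-\log Z<0$.

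For small $\theta>0$, let $\pi_0$ be the law of $(\bX_{S_0},Y)$, where $Y\in\{0,1\}$ and $\Pr(Y=1\mid\bx)=\theta w(\bx)$. Its mutual information $\bar\iota$ is positive and equals $\theta E[w\log w]+O(\theta^2)$. Hence, for small $\theta$,
\[
E_{\pi_0}\Bigl[Y\sum_{j\in S_0}\log g_j(X_j)\Bigr]=\theta t\{E[w\log w]+\log Z\}>t\bar\iota.
\]
This replaces (\ref{payoff}). Choose $n$ translates as before, and draw $N$ independent vectors $\bY_i\in\{0,1\}^n$ with i.i.d.\ Bernoulli$(\theta)$ entries. Let the $i$th product kernel have the factors $f_1g_j$ on the translates where $\bY_i$ equals one, and $f_1$ in all other coordinates. Let $q$ be the uniform mixture of these kernels.

The logarithm of the ratio of the $i$th kernel to $\prod_jf_1$ equals $Cn-D(\bx,\bY_i)$ with $0\le D\le2Cn$. The argument for (i) applies, with $Q$ the Bernoulli product law. It shows that the left side of (iii), averaged over the $\bY_i$, is at least $\{t(1-\epsilon)-1-o(1)\}\log N$. Some realization does at least as well. Let $\epsilon\to0$ and $t\to\Lambda$. \hfill$\Box$

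\subsection*{Proof of Theorem~\ref{T5}}

Assumption A1 implies A2, which is all that was used for (\ref{gconv}), (\ref{neg}) and $\varepsilon_N\to0$. For a common bandwidth $h$, Gaussian integration gives
\[
\Xi(S,h,t)=\frac{|S|}2\log\frac e{h^2}-\frac t2\,\tr\psi\Bigl(\frac{\Sigma_S}{th^2}\Bigr).
\]
The function $\psi$ is concave, with $\psi(0)=0$ and $|\psi''|\le3$. By Lemma~\ref{L1},
\begin{equation}\label{xi}
\Xi(S,h,t)\le|S|\xi(h,t)\ \text{ for all }S,\qquad\Xi(S,h,t)\ge|S|\xi(h,t)-Ch^{-4}\ \text{ for intervals},
\end{equation}
uniformly in $t\ge1$.

\emph{The constants.} Let $y=-\log h$ and $u=\lambda/(th^2)$. Then
\[
\partial_y\xi=1-t\av{1-(1+u)^{-2}},\qquad\partial_t\xi=-\tfrac12\av{\log(1+u)-u/(1+u)^2}<0.
\]
For $t>1$, the function $\xi$ is thus strictly concave in $y$ and tends to $-\infty$ at both ends, so it has a unique maximizer. It is convex in $t$, because $t\mapsto t\psi(z/t)$ is concave. Hence $\max_h\xi(h,t)$ is convex, continuous and strictly decreasing on $(1,\infty)$.

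As $h\downarrow0$, the value $\xi(h,1)$ increases to $-\frac12\av{\log\lambda}>0$. So the maximum is positive for $t$ near $1$. Concavity gives $\psi(\lambda z)\ge(\lambda/\lambda_+)\psi(\lambda_+z)$, and therefore $\xi(h,2\lambda_+)\le\Xi_1(h,2)\le-c_1$ by (\ref{neg}). This proves that $t_0$ and $h_0$ exist and are unique.

\emph{The optimal value.} By (\ref{gconv}) and (\ref{xi}),
\begin{equation}\label{last}
\Gamma_N\le(t-1)\log N+|S|\{\xi(h,t)+\varepsilon_N\}\qquad(t\ge1).
\end{equation}
Taking $t=2\lambda_+$ shows that $\Gamma_N\ge0$ implies $|S|=O(\log N)$. Taking $t=t_0$ then gives $\sup\Gamma_N\le(\gamma_0+o(1))\log N$.

Conversely, take an interval of length $b=\lfloor(\log N)/\kappa_0\rfloor$ and $h=h_0$. The left inequality in (\ref{master}) applies with a fixed $K$. By convexity, $\xi(h_0,t)\ge-\kappa_0(t-t_0)$. With (\ref{xi}) and $\log N\ge b\kappa_0$, we obtain
\[
\Gamma_N\ge b\inf_{t\ge1}\{(t-1)\kappa_0+\xi(h_0,t)\}-o(b)=b\kappa_0\gamma_0-o(b)=(\gamma_0-o(1))\log N.
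\]

\emph{The optimal configurations.} Suppose that $\Gamma_N=(\gamma_0+o(1))\log N$. By (\ref{last}) with $t=1$ and with $t=2\lambda_+$, the ratio $|S|/\log N$ stays in a compact subset of $(0,\infty)$. By (\ref{last}) with $t=t_0$, we have $\xi(h,t_0)\to0$, and so $h\to h_0$. Any limit point $\theta$ of $|S|/\log N$ then satisfies
\[
\gamma_0\le t-1+\theta\,\xi(h_0,t)\qquad(t\ge1),
\]
with equality at the interior point $t_0$. The derivative in $t$ vanishes there, which gives $\theta=1/\kappa_0$. \hfill$\Box$

\end{document}
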